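\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of the Competitive Ratio for\\ Advance Service Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the reservation model of Stein, Truong, and Wang. Customers arrive
according to known, independent, non-homogeneous Poisson processes and must be
assigned to resources on arrival. A customer may need up to the whole capacity
of a resource, and the reward equals the capacity used. The main theorem for
this model gives an online algorithm with competitive ratio
$r^*\approx 0.321$. We give a short proof based on one linear differential
inequality. The inequality first shows that a simpler algorithm, which chooses
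between two admission thresholds for each resource, is $0.348$-competitive. It
then gives the original guarantee for the original algorithm. Both bounds hold
resource by resource against a linear programming relaxation, and both allow
resource sharing.

\medskip\noindent
\emph{Key words:} analysis of algorithms, online resource allocation,
threshold policies
\end{abstract}

\section{Introduction}

We consider a system that reserves capacity for customers as they arrive. A
clinic, for example, books visits of different lengths into its sessions and
wants the sessions to end up as full as possible. Accepting a short visit now
may leave no room for a long one later. The system knows the arrival rates,
which may change over time, and is compared with an offline algorithm that sees
all arrivals in advance.

\citet{STW} introduced this model with Poisson arrivals. Their main result
(Theorem~3 of the arXiv version) concerns the Refined Large-or-Small algorithm
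($RLS$). It states that $RLS$ fills, in expectation, at least a fraction
$r^*\approx0.321$ of the capacity that a linear program (LP) allocates on each
resource. Their proof uses a comparison lemma for compound Poisson sums and a
separate estimate for each of two kinds of resources. It then minimizes over
several load parameters and ends with a concavity claim about the resulting
function.

We replace these steps with one lemma, which rests on a symmetry. Take a
resource of capacity $1$, and let $f$ denote an expected reward. If the resource
accepts everyone who fits, then demand of size $u$ raises $f$ at rate at least
$1-f/(1-u)$ as time runs \emph{forward}. If the resource waits for a large
customer, then admissible demand of size $u$ raises $f$ at rate at least $1-f/u$
as time runs \emph{backward}. The two rates are exchanged by $u\mapsto 1-u$, so
a size that is bad for one rule is good for the other.

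Choosing between the two rules gives a $0.348$-competitive algorithm
(Theorem~\ref{thm:basic}). This already proves the competitive ratio of
\citet{STW}, with a better constant. The same lemma also proves their statement
about $RLS$ itself (Theorem~\ref{thm:rls}). We use none of their lemmas. Besides
the model and the algorithmic framework, we take from them only the definition
of $RLS$ and the approximate values of its two constants.

\section{Literature Review}

The closest work concerns stochastic resource allocation and online knapsack
problems in which reward equals size.

\subsection{Stochastic resource-allocation problems}

Routing customers at random according to an LP solution is a standard
technique \citep{AHL,WTB}. We use it in the form given by \citet{STW}, together
with their ideas of reservation by size and resource sharing.

\citet{JMZ} obtain the ratio $0.3557$ for this problem. It is the best ratio
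that we know of, and we do not match it. Their best-fit procedure tracks the
whole distribution of the used capacity. Its analysis needs an exponential
invariant for that distribution and a specially designed sequence of service
probabilities. Our admission rule is a fixed threshold, and our analysis tracks
a single expectation.

Both estimates behind our lemma have familiar origins. Markov's inequality is a
usual way to bound a blocking probability in knapsack contention resolution
\citep{FSZ}. Taking the first value above a threshold is the classical rule of
\citet{SC}. Our backward equation is a fixed-threshold, single-unit version of
the reward equation used by \citet{WTB}. What we add is a weighting of sizes that
reduces both estimates to the same inequality.

\subsection{Adversarial knapsack problems}

For one knapsack and adversarial arrivals, \citet{HKM} randomize between the
greedy rule and a rule that waits for the first item that greedy cannot fit.
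\citet{MSZ} randomize over size thresholds. Their introductory example mixes
greedy with the rule that takes the first item of size at least $1/2$, and it
balances a reward of $1-u$ against a reward of $u$. Our pair of rules follows
this idea. Their single-knapsack guarantees are relative to the realized demand,
whereas we need a guarantee relative to the expected demand.

\medskip
Section~\ref{sec:model} states the model, and Section~\ref{sec:lp} gives the LP
bound. Section~\ref{sec:basic} proves the lemma and the ratio $0.348$.
Section~\ref{sec:rls} applies the lemma to $RLS$.

\section{Model and Performance Metric}\label{sec:model}

Resource $j\in[m]=\{1,\dots,m\}$ has capacity $c_j>0$. The customer types
$i\in[n]$ arrive during $[0,T]$ as independent Poisson processes with known
rates $\lambda_i(t)$. Write $\Lambda_i=\int_0^T\lambda_i(t)\,dt\in(0,\infty)$.
Each customer is irrevocably assigned to one resource or rejected at the moment
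of arrival. Assigning a type-$i$ customer to resource $j$ requires and consumes
$u_{ij}\in[0,c_j]$ units of its remaining capacity, and earns $u_{ij}$. We call
$u_{ij}$ the \emph{size} of the customer at $j$.

Let $\mathrm{ALG}$ be the total reward of an online algorithm. Let
$\mathrm{OPT}$ be the reward of the best assignment made with knowledge of all
arrivals. The algorithm is \emph{$r$-competitive} if
$\E[\mathrm{ALG}]\ge r\,\E[\mathrm{OPT}]$ on every instance.

\section{Upper Bound on the Offline Objective}\label{sec:lp}

Let $x^*$ be any optimal solution of
\begin{equation}\label{eq:lp}
\max_{x\ge0}\ \sum_{i,j}x_{ij}u_{ij}
\quad\text{s.t.}\quad
\sum_i x_{ij}u_{ij}\le c_j\ \ \forall j,\qquad
\sum_j x_{ij}\le\Lambda_i\ \ \forall i,
\end{equation}
and put $U_j=\sum_i x^*_{ij}u_{ij}\le c_j$.

\begin{proposition}\label{prop:lp}
$\E[\mathrm{OPT}]\le\sum_j U_j$.
\end{proposition}

\begin{proof}
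Let $x_{ij}$ be the expected number of type-$i$ customers that the offline
optimum assigns to $j$. Then $x$ is feasible for \eqref{eq:lp} and has value
$\E[\mathrm{OPT}]$.
\end{proof}

Hence an algorithm is $r$-competitive if its expected reward from each resource
$j$ is at least $rU_j$.

\section{Basic Online Algorithm}\label{sec:basic}

Both algorithms in this paper have the following form.

\medskip\noindent\textbf{Threshold Algorithm:}
\begin{enumerate}
\item (Pre-processing step) Compute $x^*$ and choose a threshold
$\theta_j\in[0,1]$ for each resource. Type $i$ is \emph{admissible} to $j$ if
$u_{ij}\ge\theta_jc_j$.
\item (Routing step) Independently route each type-$i$ arrival to at most one
resource, choosing $j$ with probability $x^*_{ij}/\Lambda_i$.
\item (Admission step) Assign the customer to that resource if the customer is
admissible and fits.
\item (Sharing step, optional) A customer who is still unassigned may be placed
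on any resource where the customer is admissible and fits. Any online rule may
make this choice.
\end{enumerate}

To choose the thresholds, fix a target ratio $r\in(0,1/2)$. For $b\in(r,1]$,
$y\in[0,b)$, and $s\in[0,1]$, define
\[
G_b(y)=\int_0^y\frac{dv}{1-v/b}=-b\log\Bigl(1-\frac yb\Bigr),
\qquad
p_b(s)=
\begin{cases}
0, & s\le r,\\[2pt]
\dfrac{1-r/s}{1-r/b}, & r\le s\le b,\\[8pt]
1, & s\ge b.
\end{cases}
\]
The weight $p_b$ is nondecreasing, and it is chosen so that
\begin{equation}\label{eq:weight}
1-\frac ys\ \ge\ p_b(s)\Bigl(1-\frac yb\Bigr)
\qquad\text{whenever } 0\le y\le r\le s.
\end{equation}
Indeed, both sides are affine in $y$, and the inequality holds at $y=0$ and at
$y=r$.

\medskip\noindent\textbf{Greedy-or-Threshold ($GT$) Algorithm:}
Run the threshold algorithm with
\[
\theta_j=
\begin{cases}
r, & \text{if } \sum_i x^*_{ij}u_{ij}\,p_{1-r}(u_{ij}/c_j)\ge U_j/2,\\
0, & \text{otherwise.}
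\end{cases}
\]

In all remaining proofs we fix one resource $j$, choose units so that $c_j=1$,
and drop the index $j$. Thus $U=\sum_i x_i^*u_i\le1$. Let $X(t)$ be the capacity
in use at time $t$. Type-$i$ customers are routed to the resource at rate
$\nu_i(t)=\lambda_i(t)x_i^*/\Lambda_i$, and $\int_0^T\nu_i(t)\,dt=x_i^*$. The
next lemma applies to any threshold algorithm, with or without sharing.

\begin{lemma}\label{lem:main}
Let $r<b\le1$, and suppose that $\theta=0$ or $\theta\ge r$. Put
\[
W=
\begin{cases}
\sum_i x_i^*u_i\,p_b(1-u_i), & \text{if }\theta=0,\\[2pt]
\sum_{i:\,u_i\ge\theta}x_i^*u_i\,p_b(u_i), & \text{if }\theta\ge r.
\end{cases}
\]
If $W\ge G_b(rU)$, then $\E[X(T)]\ge rU$.
\end{lemma}

\begin{proof}
Suppose that $\E[X(T)]<rU$, so that in particular $\E[X(T)]<r$. Define $w(t)$
like $W$, with $\nu_i(t)$ in place of $x_i^*$. Then $\int_0^Tw(t)\,dt=W$.
Poisson arrivals are independent of the past, so expected rewards are integrals
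of arrival rates times sizes times acceptance probabilities. The functions
differentiated below are therefore absolutely continuous, and statements about
derivatives hold for almost every $t$.

\begin{itemize}
\item Case 1: $\theta=0$. Let $f(t)=\E[X(t)]$. Then $f(0)=0$ and
$f(t)\le f(T)<r$. A routed type-$i$ customer is accepted whenever
$X(t)\le1-u_i$, and sharing can only add to $f'$. By Markov's inequality and
\eqref{eq:weight},
\[
f'\ \ge\ \sum_i\nu_iu_i\,P\bigl(X(t)\le1-u_i\bigr)
\ \ge\sum_{i:\,1-u_i\ge r}\nu_iu_i\Bigl(1-\frac f{1-u_i}\Bigr)
\ \ge\ w\Bigl(1-\frac fb\Bigr).
\]

\item Case 2: $\theta\ge r$. Let $Y$ be the size of the first customer assigned
to the resource, with $Y=0$ if there is none. Let
$q(t)=P(X(t)=0)\ge e^{-\sum_i\Lambda_i}>0$ and $f(t)=\E[Y\mid X(t)=0]$. Then
$f(T)=0$ and $f(0)=\E[Y]\le\E[X(T)]<r$. Every assigned customer has size at least
$r$, so $\E[Y]\ge(1-q(t))r+q(t)f(t)$. Hence $f(t)<r$ for all $t$.

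Let $\tilde\nu_i(t)$ be the rate at which type-$i$ customers are assigned to the
resource, conditional on its being empty. This rate is zero if $u_i<\theta$.
Otherwise it is at least $\nu_i(t)$, because every customer fits in an empty
resource. We have
\[
q'=-q\sum_i\tilde\nu_i,
\qquad
q(t)f(t)=\int_t^Tq(v)\sum_i\tilde\nu_i(v)u_i\,dv .
\]
Differentiate the second identity and divide by $q$. Since $u_i\ge r>f$ for
admissible types, \eqref{eq:weight} gives
\[
-f'\ =\ \sum_i\tilde\nu_i(u_i-f)
\ \ge\sum_{i:\,u_i\ge\theta}\nu_iu_i\Bigl(1-\frac f{u_i}\Bigr)
\ \ge\ w\Bigl(1-\frac fb\Bigr).
\]
\end{itemize}

In both cases, $f$ is zero at one end of the horizon and at most $\E[X(T)]$ at
the other. Dividing by $1-f/b$ and integrating gives
$W\le G_b(\E[X(T)])<G_b(rU)$, a contradiction.
\end{proof}

Since $G_b$ is convex, $G_b(0)=0$, and $U\le1$, we have
\begin{equation}\label{eq:convex}
G_b(rU)\le U\,G_b(r).
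\end{equation}
So Lemma~\ref{lem:main} applies whenever $W\ge U\,G_b(r)$. For $GT$, the symmetry
between $u$ and $1-u$ guarantees $W\ge U/2$.

\begin{theorem}\label{thm:basic}
With $r=0.348$, the expected reward of $GT$ from each resource $j$ is at least
$rU_j$, with or without sharing. Hence $GT$ is $0.348$-competitive.
\end{theorem}

\begin{proof}
Take $b=1-r$. We claim that
\[
p_b(u)+p_b(1-u)\ge1\qquad\text{for all }u\in[0,1].
\]
Outside $[r,1-r]$, one of the two terms equals $1$. On $[r,1-r]$, the sum is
concave and equals $1$ at both endpoints. This proves the claim.

If $GT$ chooses $\theta=r$, then $W\ge U/2$ by its rule, since $p_b$ vanishes
below $r$. If it chooses $\theta=0$, then the claim gives
$W\ge U-\sum_ix_i^*u_i\,p_b(u_i)\ge U/2$. Finally,
\[
G_b(r)=0.652\log\frac{0.652}{0.304}=0.4974\ldots<\frac12 .
\]
Now apply Lemma~\ref{lem:main} and Proposition~\ref{prop:lp}.
\end{proof}

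The choice $r=1/3$ already exceeds $0.321$. For that choice, the only numerical
fact needed in the proof is $\log2\le3/4$.

\section{Recovering the Bound for the Refined Algorithm}\label{sec:rls}

We now prove the guarantee for $RLS$ itself. Define
\[
h(z,r)=z-\Bigl[z-\frac12\Bigl(1-\frac{e^{-2}}{1-2r}\Bigr)\Bigr](1-2r)
\Bigl(\frac{1-z}{1-z-r}\Bigr)^{2(1-z)} .
\]
\citet{STW} let $r^*$ be the largest $r\in(0,1/2)$ with
$r\le\max_{z\in(0,1/2)}h(z,r)$, and let $z^*$ maximize $h(\cdot,r^*)$. They
compute $r^*\approx0.321$ and $z^*\approx0.42$. All that we use is that
$(r,z)=(r^*,z^*)$ satisfies
\begin{equation}\label{eq:constants}
h(z,r)\ge r,\qquad 0.32\le r\le0.322,\qquad 0.41\le z\le0.43 .
\end{equation}

For a resource scaled to capacity $1$, write
\[
U^S=\sum_{i:\,u_i\le1/2}x_i^*u_i,\qquad U^T=\sum_{i:\,u_i<z}x_i^*u_i
\]
for the loads of small and tiny customers. The resource is of \emph{type A} if
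$U^S\ge G_{1/2}(rU)$ or $U^T\ge G_{1-z}(rU)$. Otherwise it is of \emph{type B}.

\medskip\noindent\textbf{Refined Large-or-Small ($RLS$) Algorithm:}
Run the threshold algorithm with $\theta=0$ on type-A resources and $\theta=z$
on type-B resources. Use the sharing step whenever possible.

\medskip
With $(r,z)=(r^*,z^*)$, this is exactly the algorithm of \citet{STW}.

\begin{theorem}\label{thm:rls}
If $(r,z)$ satisfies \eqref{eq:constants}, then the expected reward of $RLS$ from
each resource $j$ is at least $rU_j$. In particular, $RLS$ with parameters
$(r^*,z^*)$ is $r^*$-competitive.
\end{theorem}

\begin{proof}
For a type-A resource, $b=1/2$ gives $W\ge U^S$, and $b=1-z$ gives $W\ge U^T$.
By the definition of type A, Lemma~\ref{lem:main} applies with one of these two
values.

For a type-B resource, take $b=1/2$ and set
\[
\sigma=G_{1/2}(r),\qquad \tau=G_{1-z}(r),\qquad \delta=\sigma-\tau,\qquad
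\kappa=p_{1/2}(z)=\frac{z-r}{z(1-2r)}\in(0,1).
\]
By \eqref{eq:convex}, $U^S\le\sigma U$ and $U^T\le\tau U$. Sizes above $1/2$ have
weight $1$, and sizes in $[z,1/2]$ have weight at least $\kappa$. Therefore
\[
W\ \ge\ (U-U^S)+\kappa(U^S-U^T)
\ =\ U-(1-\kappa)U^S-\kappa U^T
\ \ge\ (1-\sigma+\kappa\delta)\,U .
\]
Lemma~\ref{lem:main} applies if this is at least $\sigma U$. So it remains to
check that the constants satisfy $2\sigma-1\le\kappa\delta$.

Using $e^{-2\sigma}=1-2r$ and $e^{2\tau}=\bigl(\frac{1-z}{1-z-r}\bigr)^{2(1-z)}$,
we can write
\[
h(z,r)=z-e^{-2\delta}\Bigl[z-r+\bigl(\tfrac12-r\bigr)
\bigl(e^{2(2\sigma-1)}-1\bigr)\Bigr].
\]
Thus $h(z,r)\ge r$ says that $e^{2(2\sigma-1)}-1\le2z\kappa\,(e^{2\delta}-1)$.
Since $y\le e^y-1\le ye^y$ for all real $y$, it follows that
\[
2\sigma-1\ \le\ \kappa\delta\cdot2ze^{2\delta}.
\]
The function $G_b(r)$ increases in $r$ and decreases in $b$, so the ranges in
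\eqref{eq:constants} give $0.51<\sigma<0.52$ and $0.46<\tau<0.48$. Hence
$0<\delta<0.06$ and $2ze^{2\delta}\le0.86\,e^{0.12}<1$. This proves
$2\sigma-1\le\kappa\delta$. The competitive ratio follows from
Proposition~\ref{prop:lp}.
\end{proof}

\end{document}
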